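# Minimax Stratified Learning Beyond the Wasserstein-1 Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Complex data often lie near a *stratified space*, a union of manifolds of different dimensions. Martinez, Tang and Lin (2026) showed that diffusion models learn such data at a Wasserstein-1 rate that does not depend on how the strata intersect. We determine the minimax rate in $W_p$, up to logarithms, for every $p\in[1,2]$ and every bounded noise level. It is the sum of their rate and the cost of moving mass $n^{-1/2}$ between strata. For transversal strata we compute this cost and find a phase transition in the codimension of the intersections. One mixture-of-experts estimator attains the rate for all these $p$. It knows only the ambient dimension, allows tangential intersections and stratum-dependent anisotropic noise, and can be sampled by a diffusion model. When the noise is small and the strata have a common smoothness and largest dimension at least three, we also remove the logarithms.

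## 1 Introduction

Generative models are routinely trained on data whose ambient dimension would defeat classical nonparametric methods. The usual explanation is the manifold hypothesis. For $d\ge3$, an $\alpha$-smooth density on an unknown $d$-dimensional manifold can be learned at the minimax Wasserstein rate $n^{-(\alpha+1)/(2\alpha+d)}$ (Divol, 2022; Tang and Yang, 2023). Diffusion models nearly attain this rate in $W_1$ (Oko et al., 2023; Tang and Yang, 2024; Azangulov et al., 2024; Fu et al., 2026).

A single manifold is often too rigid a model (Brown et al., 2022; Aamari and Berenfeld, 2024). Martinez et al. (2026) consider $K$ possibly intersecting strata of dimensions $d_k$, carrying $\alpha_k$-smooth densities and observed with isotropic Gaussian noise of level $\sigma$. Their Theorem 10 shows that a diffusion model, tuned with these parameters, has $W_1$ risk

$$\widetilde O\Big(n^{-1/2}+\sum_{k=1}^K\min\big\{\sigma^{1-d_k/2}n^{-1/2},\ n^{-\frac{\alpha_k+1}{2\alpha_k+d_k}}\big\}\Big).\tag{1.1}$$

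They give no lower bound, and they ask about anisotropic noise that varies across strata. Wu and Cai (2026) obtain $W_1$ rates for unions of linear subspaces.

Less is known for stronger losses such as $W_2$. On a cube or a connected manifold, with density bounded below, the exponent is the same for all finite $p$ (Niles-Weed and Berthet, 2022; Divol, 2022). Tian and Shen (2026) attain it in $W_2$ for regular transport models. Chakraborty et al. (2026) prove $W_p$ bounds for diffusion models on general low-dimensional supports, with no gain from smoothness. A disconnected support is known to slow $W_p$ convergence (Fournier and Guillin, 2015). Intersecting strata lie between the connected and disconnected cases. Ullrich (2024) and Bungert and Slepčev (2025) show that the capacity of an intersection governs whether Dirichlet energies couple the strata. We know of no earlier minimax rate that reflects this effect.

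Passing from $W_1$ to $W_2$ raises a new difficulty. An error in the mass of a stratum may have to be repaired through a narrow intersection, so it must be as small as the fluctuation of the unobserved stratum labels. Yet with tangencies and noise, the labels cannot be recovered.

We show that this difficulty can be overcome. We construct an estimator that is within (1.1), *in $W_2$*, of the true mixture reweighted by the label frequencies. The remaining error, caused by the frequencies themselves, is unavoidable. For a connected union of transversal strata, the minimax $W_p$ rate for $1\le p\le2$ is, up to logarithms, the rate in (1.1) plus

$$n^{-1/2}\big(\sigma\vee n^{-1/(2b_*)}\big)^{-(b_*(1-1/p)-1)_+},\tag{1.2}$$

where $b_*$ is the codimension of the narrowest intersection that mass is forced to cross. The case $p=1$ proves that (1.1) is optimal, attains it adaptively, and extends it to stratum-dependent noise. Our estimator is not score matching on the raw sample. We show that the score bound behind (1.1) cannot by itself give the optimal $W_2$ rate.

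Section 2 gives the setup. Section 3 constructs the estimator and bounds its risk. Section 4 gives the lower bound and computes (1.2). Section 5 treats diffusion models, and Section 6 concludes. All proofs are in the appendices.

## 2 Stratified Spaces and Transport Inequalities

Fix the ambient dimension $D$ and a constant $L\ge2$.

### 2.1 Geometric Setup

Let $\mathcal S=\bigcup_{k=1}^KM_k\subset B(0,L)$ with $K\le L$. We write $C^\alpha$ for the Hölder class, with $C^0$ the bounded measurable functions and $C^1$ the bounded Lipschitz functions.

**Assumption 1 (Strata).** Each $M_k$ is a compact connected embedded manifold without boundary, of dimension $1\le d_k<D$ and smoothness $\beta_k\in[2,L]$. For each $x\in M_k$ there are an orthonormal basis $V_x$ of $T_xM_k$ and a chart $G_x:[-1/L,1/L]^{d_k}\to M_k$, whose image contains $M_k\cap B(x,1/L)$, with

$$G_x(0)=x,\qquad V_x^\top(G_x(u)-x)=u,\qquad \|G_x\|_{C^{\beta_k}}\le L.$$

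This is the usual quantitative form of smoothness and positive reach. A disconnected manifold is treated as several strata.

### 2.2 Probabilistic Setup

Let $Q_k$ have density $q_k$ with respect to the volume measure of $M_k$. For a probability vector $\omega'$, put

$$P_k=Q_k*\mathcal N(0,\Sigma_k),\qquad P^{\omega'}=\sum_k\omega'_kP_k .$$

We observe $2n$ independent draws $X'_1,\dots,X'_n,X_1,\dots,X_n$ from $P_*=P^\omega$.

**Assumption 2 (Densities and weights).** For each $k$ we have $\omega_k\ge1/L$ and $1/L\le q_k\le L$. For some $\alpha_k\in[0,\beta_k-1]$, $\|q_k\circ G_x\|_{C^{\alpha_k}}\le L$ for all $x\in M_k$.

**Assumption 3 (Noise).** For some $\sigma_k\in[0,1]$, $\sigma_k^2I_D\preceq\Sigma_k\preceq L^2\sigma_k^2I_D$.

Let $\mathcal P_L$ be the class of models satisfying Assumptions 1–3.

**Remark 1.** Taking $\Sigma_k=\sigma^2I_D$ gives the setting of (1.1). Nothing is assumed about the relative position of the strata. They may be tangent, nested or arbitrarily close.

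Two quantities determine the risk. With $h_k=\sigma_k\vee n^{-1/(2\alpha_k+d_k)}$, they are

$$\rho_n=n^{-1/2}\max_kh_k^{-(d_k/2-1)_+},\qquad \Gamma_p=\max_{\|\omega'-\omega\|_1\le n^{-1/2}}W_p(P^{\omega'},P^\omega).$$

When all $\sigma_k=\sigma$, $\rho_n$ has the order of the expression in (1.1). Moving the excess mass directly gives $\Gamma_p\le Cn^{-1/(2p)}$.

Constants $c,C$ depend only on $D$ and $L$ unless stated otherwise, and $n$ is always larger than such a constant. The symbol $\Lambda$ denotes a power of $\log n$ whose exponent depends only on $D$. All three may change from line to line. We put $\theta=1-1/p$.

### 2.3 Transport Inequalities

For finite measures of equal mass, $W_p^p$ is the minimal transport cost. Adding couplings gives

$$W_p^p\Big(\sum_i\mu_i,\sum_i\nu_i\Big)\le\sum_iW_p^p(\mu_i,\nu_i).\tag{2.1}$$

Following Talagrand (1996), write $\mu\in\mathcal T(s)$ if $W_2^2(\nu,\mu)\le s^2\,\mathrm{KL}(\nu\|\mu)$ for all probability measures $\nu$. We use one classical criterion.

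**Criterion (T).** *Let $V$ have density proportional to $e^{-\varphi}g$ on a convex set, where $\varphi(v)-\|v\|^2/2$ is convex and $\sup g/\inf g\le C$. If $F$ is $s$-Lipschitz, the law of $F(V)$ is in $\mathcal T(\sqrt{2C}s)$.*

This combines the log-Sobolev inequality for strongly log-concave laws (Bobkov and Ledoux, 2000), its stability under bounded perturbations (Holley and Stroock, 1987), and the theorem of Otto and Villani (2000; see also Bobkov et al., 2001). In coordinates that range over a set of bounded diameter, convexity suffices, because a Gaussian factor can be absorbed into $g$.

## 3 Mixture-of-Experts Sieve: a Transport-Based Approach

The analysis conditions on a small hidden cell for each observation. Conditionally, the observations are independent and their laws satisfy transport inequalities with small constants. We first give a selection rule that benefits from this without knowing the cells.

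### 3.1 Selection by Pairwise Tests

Let $\mathcal A$ be a finite set of probability measures on $\mathbb B=\overline B(0,n)$. Observations outside $\mathbb B$ are projected onto it. For distinct $\nu,\nu'\in\mathcal A$, consider the two closed $W_2$-balls of probability measures on $\mathbb B$ with these centers and radius $W_2(\nu,\nu')/3$. They are convex, weakly compact and disjoint. By Hahn–Banach, some continuous $\psi$ has negative mean throughout the ball around $\nu$ and positive mean throughout the other.

Say that $\nu'$ *beats* $\nu$ if $\sum_i\psi(X_i)\ge0$, and that $\nu$ beats $\nu'$ otherwise. The *winner* $\widehat\nu$ minimizes $\max\{W_2(\nu,\nu'):\nu'\text{ beats }\nu\}$, where $\max\emptyset=0$. This scheme is due to Le Cam (1973) and Birgé (2006), and Baraud (2021) develops it for other losses.

**Lemma 2.** *Let $X_1,\dots,X_m$ be independent with laws $\mu_i\in\mathcal T(s)$ on $\mathbb B$, and let $\bar\mu=m^{-1}\sum_i\mu_i$. For $x>0$, with probability at least $1-e^{-x}$,*

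$$W_2(\widehat\nu,\bar\mu)\le7\min_{\nu\in\mathcal A}W_2(\nu,\bar\mu)+6s\sqrt{\frac{\log|\mathcal A|+x}{m}}.$$

### 3.2 Construction of the Estimator

Different strata need different cell sizes, so a gate first sorts the observations by scale. Let $\ell$ be the power of two in $[\log n,2\log n)$. Put $s_j=2^{-j}$ and $j_n=\lceil\log_2n\rceil$. Fix a target accuracy $r\in\{2^in^{-1/2}:0\le i\le j_n\}$.

**Gate.** Let $N(z,t)$ count the $X_i'$ in $B(z,t)$. For $z\in n^{-2}\mathbb Z^D$, let $H_0(z)=s_j$, where $j\in\{0,\dots,j_n\}$ is largest such that $N(z,s_i)\ge(s_i/r)^2$ for all $1\le i\le j$. Define

$$H(x)=1\wedge\min_z\{H_0(z)+\|x-z\|\},\qquad \zeta_j(x)\propto e^{-\ell^2|j+\log_2H(x)|}\quad(0\le j\le j_n),$$

normalized so that $\sum_j\zeta_j=1$. Independently assign each $X_i$ to group $j$ with probability $\zeta_j(X_i)$. Let $n_j$ be the size of group $j$.

**Experts.** As in Aamari and Levrard (2019), the local models are polynomial. A polynomial is *admissible* if it has degree at most $2\ell$ and coefficients in $n^{-3}\mathbb Z\cap[-n,n]$. Let

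$$\eta(u)=\prod_i e^{-1/(u_i(1-u_i))},\qquad u\in(0,1)^d,$$

which is log-concave. Group $j$ has two kinds of experts.

1. A *sheet expert* is the law of $G(U)+AZ$, where $(U,Z)$ has density proportional to $\eta(u)g(u)e^{-\|z\|^2/2}\zeta_j(G(u)+Az)$ on $I\times B(0,\ell)$. Here $I\subset[0,1]^d$ is a dyadic cube, $1\le d<D$, and $A$ is a $D\times D$ matrix.
2. A *cube expert* has density proportional to $g((x-x_R)/\mathrm{side}(R))\,\zeta_j(x)$ on a dyadic cube $R\subset\mathbb R^D$ with center $x_R$.

The function $g$ is positive on its domain. It and the coordinates of $G$ and of $z\mapsto Az$ are admissible polynomials. All cubes have side at least $n^{-2}$, and we keep only experts supported in $\mathbb B$. There are at most $e^\Lambda$ experts.

**Sieve.** Let $\mathcal A_j$ consist of all mixtures of at most $\ell^{\kappa_1}nr^2/s_j^2$ experts with weights in $n_j^{-1}\mathbb Z$. Let $\widehat\nu_j$ be its winner on group $j$, and set $\widehat P_r=\sum_j(n_j/n)\widehat\nu_j$, omitting empty groups.

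Following Lepski (1991), let $\widehat r$ be the smallest $r$ such that $W_2(\widehat P_r,\widehat P_{r'})\le2\ell^{\kappa_2}r'$ for all grid values $r'\ge r$. The estimator is $\widehat P=\widehat P_{\widehat r}$. The exponents $\kappa_1,\kappa_2$ depend only on $D$ and are fixed in the proof.

### 3.3 Convergence in $W_p$

Let $\widehat\omega_k$ be the unobserved fraction of $X_1,\dots,X_n$ drawn from stratum $k$.

**Theorem 3.** *Let $P_*\in\mathcal P_L$.*

1. *With probability at least $1-e^{-c\log^2n}$, we have $W_2(\widehat P,P^{\widehat\omega})\le\Lambda\rho_n$.*
2. *For every $p\in[1,2]$,*
$$\mathbb E\,W_p(\widehat P,P_*)\le\Lambda\rho_n+C\,\Gamma_p .$$

**Remark 4.** Since $\Gamma_1\le Cn^{-1/2}$, the case $p=1$ gives (1.1) with $\sigma_k$ in place of $\sigma$ in the $k$-th term. The estimator uses none of $K,d_k,\alpha_k,\beta_k,\Sigma_k,L$ or $p$.

When one cell size suits all strata, the gate and the logarithms can be dropped.

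**Theorem 5.** *Let $P_*\in\mathcal P_L$, and write $d=d_1$ and $\alpha=\alpha_1$. Suppose that $d\ge3$ and that, for all $k$,*

$$d_k\le d,\qquad \frac{d_k}{\alpha_k+1}\le\frac d{\alpha+1},\qquad \sigma_k\le n^{-1/(2\alpha+d)}.$$

*There is an estimator $\widetilde P$, depending on $D$, $L$ and the pairs $(d_k,\alpha_k)$, such that for all $p\in[1,2]$,*

$$\mathbb E\,W_p(\widetilde P,P_*)\le C\big(n^{-\frac{\alpha+1}{2\alpha+d}}+\Gamma_p\big).$$

*Here $C$ may also depend on the $\alpha_k$.*

## 4 Minimax Rates and the Geometry of Intersections

### 4.1 Lower Bound

Both terms in Theorem 3 are necessary on every stratified space, even if the strata and the noise are known. Given $P_*\in\mathcal P_L$, let $\mathcal U$ be the set of models in $\mathcal P_{2L}$ with the same $M_k$, $\alpha_k$, $\sigma_k$ and $\Sigma_k$. Put

$$\mathcal R_p=\inf_{\check P}\sup_{P\in\mathcal U}\mathbb E_PW_p(\check P,P),$$

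where the infimum is over all estimators, possibly randomized.

**Theorem 6.** *For every $P_*\in\mathcal P_L$ and $p\ge1$, we have $\mathcal R_p\ge c(\rho_n+\Gamma_p)$.*

### 4.2 The Cost of Crossing an Intersection

To evaluate $\Gamma_p$ we use the metric form of transversality. Let $K\ge2$.

**Assumption 4 (Intersections).** For $k\ne k'$, the set $M_{kk'}=M_k\cap M_{k'}$ is empty or a compact $C^1$ submanifold of dimension $m_{kk'}<d_k\wedge d_{k'}$. In the second case, $\mathrm{dist}(y,M_{kk'})\le C\,\mathrm{dist}(y,M_{k'})$ for $y\in M_k$.

Under this assumption, constants may also depend on $\mathcal S$ and $p$. Put $b_{kk'}=(d_k\vee d_{k'})-m_{kk'}$, and $b_{kk'}=\infty$ for disjoint strata. The *bottleneck codimension* $b_*$ is the least $b\le\infty$ for which the graph on $\{1,\dots,K\}$ with edges $\{b_{kk'}\le b\}$ is connected. It is finite exactly when $\mathcal S$ is connected.

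**Theorem 7.** *Suppose Assumptions 1–4 hold, all $\sigma_k=\sigma$, and $p\in[1,2]$.*

1. *If $b_*<\infty$, then uniformly in $\sigma\in[0,1]$,*
$$n^{-1/2}+\Gamma_p=\widetilde\Theta\Big(n^{-1/2}\big(\sigma\vee n^{-1/(2b_*)}\big)^{-(b_*\theta-1)_+}\Big).$$
*No logarithm is hidden if $\sigma=0$ and $b_*\theta\ne1$.*
2. *If $b_*=\infty$ and $\sigma\le c/\sqrt{\log n}$, then $\Gamma_p\asymp n^{-1/(2p)}$.*

Applying Theorems 3, 5 and 7 with $2L$ in place of $L$, together with Theorem 6, gives the minimax rates.

**Corollary 8.** *In the setting of Theorem 7, if $\mathcal S$ is connected, then*

$$\mathcal R_p=\widetilde\Theta\Big(\rho_n+n^{-1/2}\big(\sigma\vee n^{-1/(2b_*)}\big)^{-(b_*\theta-1)_+}\Big),$$

*and $\widehat P$ attains this rate. If $\sigma=0$ and the conditions of Theorem 5 hold, then for any $b_*\le\infty$,*

$$\mathcal R_p\asymp n^{-\frac{\alpha+1}{2\alpha+d}}+n^{-\frac1{2p}-\frac1{2b_*}}.$$

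**Remark 9.** Up to logarithms, $W_2$ is no harder than $W_1$ when $b_*\le2$. For $b_*\ge3$ it can be polynomially harder. If a closed curve crosses a three-dimensional stratum, both with smoothness $\alpha$ and without noise, then

$$\mathcal R_2\asymp n^{-(\alpha+1)/(2\alpha+3)}+n^{-5/12}.$$

Smoothness beyond $\alpha=3/2$ then brings no gain. Noise widens the intersections. For connected $\mathcal S$, (1.2) is at most $\rho_n$ once $\sigma\ge n^{-1/(2\alpha_k+d_k)}$ for a stratum of largest dimension.

## 5 Diffusion Models in $W_2$

Consider the forward process $d\overrightarrow X_t=-\overrightarrow X_t\,dt+\sqrt2\,dW_t$. Let $p_t(\cdot|x_0)$ be its transition density, and $p_t$ its marginal when started from $P_*$.

### 5.1 Limits of Score Accuracy

Take two noiseless strata with $d_k=\alpha_k=4$ that satisfy Assumption 4 and meet along a curve. Corollary 8 gives $\mathcal R_2\asymp n^{-5/12}$.

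**Proposition 10.** *In this example there is a law $P'$, with forward marginals $p_t'$, such that $W_2(P',P_*)\ge cn^{-55/144}$ and, for all $t>0$,*

$$\int_t^\infty\!\!\int\|\nabla\log p'_u-\nabla\log p_u\|^2p_u\,dx\,du\le C\min\{n^{-1}(t\wedge1)^{-2},\,n^{-2/3}\}.$$

The score of $P'$ thus meets the bound of Martinez et al. (2026, Theorem 10, part 1) on every time window, yet $P'$ misses the optimal rate by a factor $n^{5/144}$. This limits what their bound can imply. It is not a lower bound for their estimator.

### 5.2 Score Matching on the Fitted Mixture

The optimal rate is obtained by matching the score of $\widehat P$. Let $\tau=n^{-2}$ and $T=5\log n$. Let $\widehat S$ minimize

$$\int_\tau^T\mathbb E_{x_0\sim\widehat P}\,\mathbb E_{x\sim p_t(\cdot|x_0)}\|S(x,t)-\nabla\log p_t(x|x_0)\|^2dt$$

to within $n^{-8}$ over ReLU networks with size and sup norm at most $n^{C_0}$, for a large $C_0=C_0(D)$. Run

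$$d\overleftarrow Y_t=\big[\overleftarrow Y_t+2\widehat S(\overleftarrow Y_t,T-t)\big]dt+\sqrt2\,dW_t,\qquad\overleftarrow Y_0\sim\mathcal N(0,I_D),$$

and let $\widehat p$ be the law of the projection of $\overleftarrow Y_{T-\tau}$ onto $\mathbb B$.

**Corollary 11.** *We have $W_2(\widehat p,\widehat P)\le C/n$. Hence Theorem 3 holds for the diffusion estimator $\widehat p$.*

## 6 Discussion

Stratified learning in $W_p$ separates into two problems. The shape of the strata and their densities can be learned at the $W_1$ rate, however they intersect. The intersections enter only through the cost of correcting the mixture weights.

Several questions remain. The upper bounds stop at $p=2$, where the transport inequality is available, although Theorem 6 holds for all $p$. The weights are bounded below and the noise covariances have bounded condition number. The selection step is an exhaustive search, and it does the statistical work in Corollary 11. We do not know whether score matching on the raw sample is optimal in $W_2$.

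## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 2

Fix $\nu\ne\nu'$ with $\Delta=W_2(\nu,\nu')\ge6W_2(\nu,\bar\mu)$. Choose the sign of their test function $\psi$ so that its mean is at most $-\delta<0$ on the ball around $\nu$. For $t\ge0$, let $\mu_i^t\propto e^{t\psi}\mu_i$, let $\bar\mu^t$ be their average, and put $F(t)=\sum_i\mathrm{KL}(\mu_i^t\|\mu_i)$. Chernoff's bound gives

$$\log\mathbb P\Big(\sum_i\psi(X_i)\ge0\Big)\le\sum_i\log\int e^{t\psi}d\mu_i=mt\int\psi\,d\bar\mu^t-F(t).$$

Let $F_0=m\Delta^2/(36s^2)$. If $F(t)\le F_0$, then (2.1) gives $W_2^2(\bar\mu^t,\bar\mu)\le s^2F(t)/m\le\Delta^2/36$. So $\bar\mu^t$ lies in the ball around $\nu$, and the right side is at most $-mt\delta-F(t)$.

The function $F$ is continuous and $F(0)=0$. Either it reaches $F_0$, or it stays below $F_0$ and we let $t\to\infty$. In both cases $\nu'$ beats $\nu$ with probability at most $e^{-F_0}$.

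Now let $\nu$ be a candidate closest to $\bar\mu$, and put

$$\Delta_0=6\max\Big\{W_2(\nu,\bar\mu),\ s\sqrt{(\log|\mathcal A|+x)/m}\Big\}.$$

With probability at least $1-e^{-x}$, every candidate that beats $\nu$ is within $\Delta_0$ of it. By minimality the same then holds for $\widehat\nu$. If $\nu\ne\widehat\nu$, one of them beats the other, so $W_2(\widehat\nu,\nu)\le\Delta_0$. ∎

### A.2 Proof of Theorem 3

We use three lemmas, proved in Section A.4.

**Lemma 12.** *Suppose $W_2(g\mu,\mu)\le s\|g-1\|_\infty$ for every probability density $g$ with respect to $\mu$, as holds when $\mu\in\mathcal T(s)$. If $\nu,\nu'\le C\mu$ are probability measures, then for $a,\delta>0$ and $p\in[1,2]$,*

$$W_p(a\mu+\delta\nu,\ a\mu+\delta\nu')\le2Cs\,\delta\,a^{-\theta}.$$

**Lemma 13.** *Each $Q_k$ is a mixture $\sum_a\pi_aQ_a$ of at most $C$ patches, with $\pi_a\ge c$. The patch $Q_a$ is the law of $G_a(U)$, where $U$ has density $\eta g_a$ on $[0,1]^{d_k}$, the map $G_a$ is $C$-bi-Lipschitz, and*

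$$\|G_a\|_{C^{\alpha_k+1}}\le C,\qquad \|g_a\|_{C^{\alpha_k}}\le C,\qquad g_a\ge c.$$

*Moreover, $W_2(gQ_k,Q_k)\le C\|g-1\|_\infty$ for every probability density $g$ with respect to $Q_k$.*

**Lemma 14.** *The function $H$ is 1-Lipschitz with values in $[s_{j_n},1]$, and the following hold.*

1. *For $j\ge1$, the set $\{H<s_j\}$ is covered by at most $nr^2/s_j^2$ balls of radius $3s_j$.*
2. *If $r\ge C\rho_n$, then with probability at least $1-e^{-c\ell^2}$, $H(x)\le\ell^3h_k$ for all $k$ and all $x$ within $\ell^2\sigma_k$ of $M_k$.*

Fix $r\ge C\rho_n$ and condition on a first half-sample for which the conclusion of part 2 holds. Represent an observation as $X=G_a(U)+A_kZ$, where $k$ is its stratum, $a$ its patch, $A_k=\Sigma_k^{1/2}$ and $Z\sim\mathcal N(0,I_D)$. Let $J$ be its group.

**Step 1: a tree of hidden cells.** Each node $v$ is an event concerning $(k,a,U,Z,J)$, and its children partition it. Write $P_v$ for the law of $X$ given $v$. The nodes of depth $0$ specify $(k,a)$.

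Let $i_k$ be the largest $i\ge0$ with $s_i\ge\ell\sigma_k$. Put $i_k=0$ if there is none, and $i_k=\infty$ if $\sigma_k=0$. For $\sigma_k>0$ we have $\sigma_k\le s_{i_k}<2\ell\sigma_k$.

- At depth $i\le i_k$, a *sheet node* specifies $(k,a)$ and a dyadic cube $I\ni U$ of side $s_i$. Its center $x_v$ is the image under $G_a$ of the center of $I$.
- At depth $i>i_k$, a *cube node* specifies $(k,a)$, a dyadic cube $I\ni U$ of side $s_{i_k}$, and a dyadic cube $R\ni X$ of side $s_i/\ell^2$. Its center is $x_v=x_R$.

At depth $i_k+1$ we retain only the cubes $R$ that meet $G_a(I)+\overline B(0,L\ell\sigma_k)$. The rest of the parent forms one terminal node, on which $\|Z\|>\ell$.

A sheet or cube node of depth $i$ is split in this way if $H(x_v)<\ell^3s_i$. Otherwise we call it a *leaf*. A leaf is divided once more into terminal nodes, according to the value of $J$ and, for a sheet leaf, whether $\|Z\|\le\ell$.

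A leaf has depth $i\ge1$, since $H\le1$. Its center is within $C\ell s_i$ of its parent's center and within $C\ell\sigma_k$ of $M_k$. Lemma 14 therefore gives

$$\ell^3s_i\le H(x_v)\le3\ell^3s_i,\qquad \frac1{6n\ell^3}\le s_i\le h_k\wedge\ell^{-3}.\tag{A.1}$$

In particular, the tree has depth at most $C\ell$.

The centers of the split nodes of depth $i$ are covered by $nr^2/s_i^2$ balls of radius $\ell^5s_i$. This follows from Lemma 14 if $\ell^3s_i<1$. Otherwise one ball suffices, because all centers lie in $B(0,C\ell)$. Since the $G_a$ are bi-Lipschitz, each such ball contains the centers of at most $\Lambda$ nodes of depth $i$. Each node has at most $\Lambda$ children. Hence, including terminal nodes,

$$\#\{\text{nodes of depth }i\}\le\Lambda nr^2/s_i^2.\tag{A.2}$$

Call a terminal node below a leaf of depth $i$ *regular* if $\ell^3s_i/4\le s_J\le8\ell^3s_i$ and, for a sheet leaf, $\|Z\|\le\ell$. Except with probability $e^{-c\ell^2}$, every observation has $\|Z\|\le\ell$ and $|J+\log_2H(X)|\le1$. Such an observation is within $Cs_i$ of the center of its leaf, so by (A.1) its terminal node is regular.

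For a leaf $v$ of depth $i$, (A.1) and the definition of the gate also show that

$$\log\zeta_j\text{ is }s_i^{-1}\text{-Lipschitz on }B(x_v,Cs_i)\text{ for every }j.\tag{A.3}$$

**Step 2: transport inequalities.** For a sheet node of depth $i$, apply (T) to $(U/s_i,Z)$. Since $\sigma_k\le s_i$, this gives $P_v\in\mathcal T(Cs_i)$.

For a cube node, write $X=x_R+ty$ with $t=\mathrm{side}(R)\le\sigma_k/\ell$. The density of $y\in[-1/2,1/2]^D$ is proportional to a weighted average, over $u\in I$, of $e^{f_u(y)}$, where

$$f_u(y)=-t\,y^\top\Sigma_k^{-1}(x_R-G_a(u))-\tfrac12t^2y^\top\Sigma_k^{-1}y.\tag{A.4}$$

As $\|x_R-G_a(u)\|\le C\ell\sigma_k$, this quadratic has coefficients bounded by $C$. So (T) again gives $P_v\in\mathcal T(Cs_i)$.

Passing from a leaf to a regular terminal node $e$ restricts $Z$ to a ball, in the sheet case, and multiplies the density by $\zeta_j(X)$. By (A.3), $\log\zeta_j(X)$ has bounded oscillation there. Thus $P_e\in\mathcal T(Cs_i)\subset\mathcal T(s_j)$.

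**Step 3: approximation by experts.** We show that each regular $P_e$ is within $C\rho_n$ in $W_2$ of an expert of its group.

For a sheet leaf, put $\delta=s_i^{\alpha_k}+1/n$ and $F(u,z)=G_a(u)+A_kz$. Replace $G_a$ and $g_a$ by their Taylor polynomials at the center of $I$, using a constant for $g_a$ when $\alpha_k\le1$. Round the coefficients and the entries of $A_k$ to $n^{-3}\mathbb Z$. By (A.1), the resulting $\widetilde F$ and $\widetilde g$ satisfy

$$\|F-\widetilde F\|\le Cs_i\delta,\qquad|\log(\widetilde g/g_a)|\le C\delta\qquad\text{on }I\times B(0,\ell).$$

By (A.3), the two densities of $(U,Z)$ have ratio $e^{O(\delta)}$, so their KL divergence is at most $C\delta^2$. First change the law of $(U,Z)$, using $P_e\in\mathcal T(Cs_i)$, and then change the map. The total $W_2$ error is at most $Cs_i\delta$.

Since $\ell\sigma_k\le s_i\le h_k$, we have $h_k=n^{-1/(2\alpha_k+d_k)}$. Therefore $s_i^{\alpha_k+1}\le h_k^{\alpha_k+1}\le\rho_n$.

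For a cube leaf, replace $e^{f_u}$ by $\sum_{m\le\ell}f_u^m/m!$, average over $u$, and round. This gives an admissible polynomial with relative error at most $C^\ell/\ell!+\Lambda n^{-3}\le1/n$. By Step 2, the $W_2$ error is at most $C/n$.

**Step 4: revealing the cells.** This is a multiscale argument of the kind used by Weed and Bach (2019), with a transport inequality replacing the diameter of each cell. Let $\bar P^{(i)}$ be the average, over the $n$ observations, of $P_v$, where $v$ is the observation's node of depth $i$, or its terminal node if that comes earlier.

For a nonterminal node $v$, let $n_v$ be its count. Let $\pi_v$ and $\widehat\pi_v$ be the true and empirical conditional distributions of its children. Step 2, (2.1) and data processing give

$$W_2^2(\bar P^{(i+1)},\bar P^{(i)})\le\frac{Cs_i^2}{n}E_i,\qquad E_i=\sum_{v\text{ of depth }i}n_v\,\mathrm{KL}(\widehat\pi_v\|\pi_v).\tag{A.5}$$

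Given the $n_v$, each configuration of the children's counts has probability at most $e^{-E_i}$, by the multinomial formula. With $m$ children in total, there are at most $(n+1)^m$ configurations. So $E_i\le m\log(n+1)+\ell^2$, except with probability $e^{-\ell^2}$. By (A.2), each step then has length at most $\Lambda r$.

The same argument bounds $W_2(\bar P^{(0)},P^{\widehat\omega})$. Indeed, Lemma 13 and Pinsker's inequality give $W_2^2(\sum_a\widehat\pi_aQ_a,Q_k)\le C\,\mathrm{KL}(\widehat\pi\|\pi)$, and convolution does not increase $W_2$. Summing over depths, the average $\bar P$ of the terminal laws satisfies

$$W_2(\bar P,P^{\widehat\omega})\le\Lambda r.$$

**Step 5: the tests.** Condition on the terminal nodes of all observations, and suppose they are regular. The groups are now fixed. Within group $j$, the observations are independent with laws in $\mathcal T(s_j)$ supported in $\mathbb B$. Let $\bar P_j$ be the average of these laws, so that $\bar P=\sum_j(n_j/n)\bar P_j$.

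By (A.2), at most $\Lambda nr^2/s_j^2$ regular nodes have $J=j$. Choose $\kappa_1$ so that $\ell^{\kappa_1}$ exceeds this $\Lambda$. By Step 3, $\mathcal A_j$ contains a measure within $C\rho_n$ of $\bar P_j$. Also $\log|\mathcal A_j|\le\Lambda nr^2/s_j^2$. Lemma 2 with $x=\ell^2$ gives

$$W_2^2(\widehat P_r,\bar P)\le C\sum_{j:\,n_j>0}\frac{n_j}n\Big(\rho_n^2+\frac{\Lambda nr^2}{n_j}\Big)\le\Lambda r^2 .$$

Thus, for a suitable $\kappa_2$ and except with probability $e^{-c\ell^2}$, we have $W_2(\widehat P_r,P^{\widehat\omega})\le\ell^{\kappa_2}r$ for all grid values $r\ge C\rho_n$. If $r_*$ is the least of these, then $\widehat r\le r_*$ and $W_2(\widehat P,P^{\widehat\omega})\le3\ell^{\kappa_2}r_*$. This proves part 1. The distance never exceeds $n+C$, so its expectation is also at most $\Lambda\rho_n$.

**Step 6: the weights.** Except with probability $Ce^{-cn}$, we have $\widehat\omega\ge\omega/2$ coordinatewise. Divide the segment from $\omega$ to $\widehat\omega$ into $N=\lceil2\sqrt n\|\widehat\omega-\omega\|_1\rceil$ equal increments $\delta$. For a point $\omega'$ of the segment, $\mu=\sum_k(\omega'_k-\omega_k/2)P_k$ is a positive measure, and

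$$P^{\omega'}=\tfrac12P^\omega+\mu,\qquad P^{\omega'+\delta}=\tfrac12P^{\omega+2\delta}+\mu .$$

Each increment therefore costs at most $\Gamma_p$. Since $\mathbb EN\le1+2\sqrt K$, we get $\mathbb EW_p(P^{\widehat\omega},P_*)\le C\Gamma_p+Ce^{-cn}$. Part 2 follows because $W_p\le W_2$. ∎

### A.3 Proof of Theorem 5

Take a dyadic $h\in[n^{-1/(2\alpha+d)},2n^{-1/(2\alpha+d)})$ and put $r=h^{\alpha+1}$. We claim that the laws $P^{\omega'}$, over all admissible strata and all weights, have a $Cr$-net in $W_2$ of log-cardinality at most $Ch^{-d}$.

Consider first the latent laws $\mu=\eta g\,du$ of patches of stratum $k$. Take a dyadic $t$ with $t^{\alpha_k+1}\asymp r$, so that $t^{-d_k}\le Ch^{-d}$. A bounded subset of $C^\gamma([0,1]^{d_k})$ has a sup-norm $Ct^\gamma$-net of log-cardinality $Ct^{-d_k}$ (Kolmogorov and Tikhomirov, 1959). So the latent laws fall into $\exp(Ct^{-d_k})$ classes, within which $\|\log(g/g')\|_\infty\le Ct^{\alpha_k}$.

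Refine these classes so that any two members also satisfy

$$|\log(\mu'(I)/\mu(I))|\le t^{\alpha_k}(t/s)^2\quad\text{for every dyadic }I\text{ of side }s\ge t.$$

This adds at most $\sum_{s\ge t}s^{-d_k}\log(Cs^2/t^2)\le Ct^{-d_k}$ to the log-cardinality, where the sum is over dyadic $s$.

For two members of a class, set $\mu^{(s)}=\sum_{\mathrm{side}(I)=s}\mu'(I)\mu(\cdot|I)$, so that $\mu^{(1)}=\mu$. Since $\mu(\cdot|I)\in\mathcal T(Cs)$,

$$W_2(\mu^{(s)},\mu^{(s/2)})\le Cs\,t^{\alpha_k}(t/s)^2\quad(s\ge2t),\qquad W_2(\mu^{(t)},\mu')\le Ct^{\alpha_k+1}.$$

Summing gives $W_2(\mu,\mu')\le Cr$. The maps $G_a$ have a sup-norm $Cr$-net of log-cardinality $Ct^{-d_k}$. Discretizing the $A_k$ at accuracy $r$ and the patch weights at accuracy $r^2$ adds $C\log n$. This proves the claim.

Project the net onto $\mathbb B$ and let $\widetilde P$ be its winner on $X_1,\dots,X_n$. In the analysis, use only sheet nodes, down to side $h$. As $\sigma_k\le h$, a node of side $s$ has law in $\mathcal T(Cs)$. Since $\mathrm{KL}\le\chi^2$, the expectation of $n_v\mathrm{KL}(\widehat\pi_v\|\pi_v)$ is at most the number of children of $v$. Thus (A.5), and its analogue for patches, give

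$$\mathbb EW_2(\bar P,P^{\widehat\omega})\le Cn^{-1/2}\sum_{s\ge h}s^{1-d/2}\le Cr .$$

Projection onto $\mathbb B$ preserves $\mathcal T(Ch)$, does not increase $W_2$, and moves $P^{\widehat\omega}$ by at most $C/n$. Apply Lemma 2 conditionally on the nodes and integrate over $x$. This yields

$$\mathbb EW_2(\widetilde P,P^{\widehat\omega})\le Cr+Ch\sqrt{h^{-d}/n}\le Cr.$$

Step 6 above completes the proof. ∎

### A.4 Proofs of Lemmas 12–14

**Lemma 12.** The hypothesis follows from $\mu\in\mathcal T(s)$ because $\mathrm{KL}\le\chi^2$. After division by $a+\delta$, both measures have $\mu$-densities within $C\delta/(a+\delta)$ of $1$. So the normalized measures are at distance at most $2Cs\delta/(a+\delta)$. Multiply by $(a+\delta)^{1/p}$. ∎

**Lemma 13.** Fix $r_1=r_1(D,L)>0$ such that $G_x([-r_1,r_1]^{d_k})\subset B(x,1/(2L))$ for all $x$. Let $\{x_a\}$ be a maximal $r_1/8$-separated subset of $M_k$, and put $G_a(u)=G_{x_a}(2r_1u-r_1\mathbf 1)$.

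Let $\eta_a=\eta\circ G_a^{-1}$, extended by zero on $M_k$. The map $G_a^{-1}$ is the restriction of an affine map. Using a smooth cutoff supported in $B(x_a,1/L)$, we see that $\eta_a$ is the restriction of a smooth function on $\mathbb R^D$ with $C^L$ norm at most $C$. Also $c\le\sum_a\eta_a\le C$ on $M_k$. Define

$$\pi_aQ_a=\frac{\eta_a}{\sum_{a'}\eta_{a'}}\,Q_k.$$

The Jacobian of $G_a$ is bounded below and lies in $C^{\beta_k-1}$. This gives the stated properties of the patches.

For the last claim we may assume that $\delta=\|g-1\|_\infty$ is below a small constant, since $M_k$ is bounded. Write $gQ_k=\sum_a\pi'_aQ'_a$ with $Q'_a\propto gQ_a$. Then $\|\pi'-\pi\|_1\le\delta$. Also $W_2(Q'_a,Q_a)\le C\delta$, because $Q_a\in\mathcal T(C)$.

It remains to change $\pi'$ into $\pi$. Join $a$ and $a'$ if $\|x_a-x_{a'}\|\le r_1/4$. This graph is connected because $M_k$ is. Transfer mass at most $\delta$ along each edge of a spanning tree. All weights stay above $c$. For an edge $(a,a')$, the law $\nu=Q_k(\cdot\,|B(x_a,r_1/4))$ is at most $CQ_a$ and at most $CQ_{a'}$. By Lemma 12, the transfer $Q_a\to\nu\to Q_{a'}$ costs at most $C\delta$. ∎

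**Lemma 14.** The first assertion is immediate. If $H(x)<s_j$, then $x$ is within $s_j$ of a grid point $z$ with $N(z,s_j)\ge(s_j/r)^2$. Take a maximal family of such points at mutual distance more than $2s_j$. Their balls of radius $s_j$ are disjoint, so there are at most $nr^2/s_j^2$ of them. This proves part 1.

For part 2, let $z$ be a grid point within $\sqrt Dn^{-2}$ of $M_k$, and let $t\in[\ell^2h_k,1]$ be dyadic. Then $P_*(B(z,t))\ge ct^{d_k}$ and $nt^{d_k}\ge\ell^2$. There are polynomially many such pairs. By Chernoff's bound, all of them satisfy $N(z,t)\ge cnt^{d_k}$, except with probability $e^{-c\ell^2}$.

The definition of $\rho_n$ gives $nt^{d_k-2}\ge\rho_n^{-2}$. Hence $N(z,t)\ge(t/r)^2$ when $r\ge C\rho_n$, and so $H_0(z)\le2\ell^2h_k$. This bound is trivial if $\ell^2h_k>1$. Part 2 now follows from the definition of $H$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 6

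We use the two-point and Fano methods (Tsybakov, 2009, Theorems 2.2 and 2.5). If $\|\omega'-\omega\|_1\le n^{-1/2}$, then $P^{\omega'}\in\mathcal U$ and $\mathrm{KL}(P^{\omega'}\|P^\omega)\le L/n$. The two-point method gives $\mathcal R_p\ge c\Gamma_p$.

For the other term it suffices to treat $W_1$. Fix $k$ and $x\in M_k$, and put $d=d_k$. Choose a smooth $\phi$ supported in $(0,1)^d$ with $\int\phi=0$, $\int\phi^2=1$ and $\int u_1\phi\ne0$. For $h\in[h_k\wedge r_1,r_1]$, take $m\asymp h^{-d}$ translates $\phi_j$ of $\phi(\cdot/h)$ with disjoint supports in $[-r_1,r_1]^d$. For $z\in\{0,1\}^m$, let $P^z$ be obtained from $P_*$ by replacing $Q_k$ with

$$Q_k^z=Q_k+a\,(G_x)_\#\Big(\sum_jz_j\phi_j\,du\Big),\qquad a=c_0(nh^d)^{-1/2}.$$

Since $a\le c_0h^{\alpha_k}$, we have $P^z\in\mathcal U$ for small $c_0$. Data processing gives $\mathrm{KL}(P^z\|P_*)\le Ca^2$.

With $h=r_1$, a single bump shifts the mean of $V_x^\top X$ by at least $cn^{-1/2}$. So $\mathcal R_p\ge cn^{-1/2}$. This covers the $k$-th term of $\rho_n$ if $d\le2$ or if $h_k$ exceeds a small constant.

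Otherwise take $h=C_1h_k$ with $C_1$ large. The function

$$f(y)=h\sum_j(z_j-z_j')\phi_j(V_x^\top(y-x))$$

is $C$-Lipschitz on $\mathbb R^D$, so convolution with the noise changes it by at most $C\sigma_k$. Therefore

$$\int f\,d(P^z-P^{z'})\ge\omega_kah^d\|z-z'\|_1(h-C\sigma_k)\ge c\,ah^{d+1}\|z-z'\|_1 .$$

The Varshamov–Gilbert bound gives $2^{m/8}$ vectors at mutual distance at least $m/8$. The corresponding laws are $cah$-separated in $W_1$, and $2n\,\mathrm{KL}(P^z\|P_*)\le Cc_0^2m$. For small $c_0$, Fano's method gives $\mathcal R_p\ge cah\ge c\,n^{-1/2}h_k^{1-d/2}$. ∎

### B.2 Proof of Theorem 7

Put $\epsilon=n^{-1/2}$ and $\gamma_k=\mathcal N(0,\Sigma_k)$.

**Upper bound.** Part 2 follows from $\Gamma_p\le C\epsilon^{1/p}$, so let $b_*<\infty$. Take a spanning tree whose edges have $b_{kk'}\le b_*$. We pass from $\omega$ to $\omega'$ by one transfer of mass $\delta\le\epsilon$ along each edge. During a transfer along $(k,k')$, a background at least $(P_k+P_{k'})/(2L)$ is present. It suffices to bound the cost of one transfer.

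Put $w=\sigma\vee\epsilon^{1/b_*}$, and use the radii $u=r_12^{-i}$ down to $u_*\in(r_1w/2,r_1w]$. Let $\nu$ be uniform on a maximal $u_*$-separated subset of $M_{kk'}$. Then $\nu(B(y,u))\le Cu^{m_{kk'}}$ for all $y$ and all $u\ge u_*$.

For $x$ in the support of $\nu$, let $\lambda^k_{x,u}$ be the image of the uniform law on $[-u,u]^{d_k}$ under the chart of $M_k$ at $x$. Put $\lambda^k_u=\int\lambda^k_{x,u}\,\nu(dx)$. The law $\lambda^k_{x,u}$ is supported in $B(x,Cu)$ and is at most $Cu^{-d_k}Q_k$. Hence

$$\lambda^k_{x,u}\in\mathcal T(Cu),\qquad\lambda^k_{x,u/2}\le C\lambda^k_{x,u},\qquad\lambda^k_u\le Cu^{-b_*}Q_k.\tag{B.1}$$

By Lemmas 12 and 13, replacing $\delta Q_k$ by $\delta\lambda^k_{r_1}$ costs $C\delta$. Next apply Lemma 12 to each $\lambda^k_{x,u}$ with $a=cu^{b_*}$, and average over $x$ using (2.1). By (B.1), the required background $a\lambda^k_u$ is available. So replacing $\delta\lambda^k_u$ by $\delta\lambda^k_{u/2}$ costs $C\delta u^{1-b_*\theta}$. These bounds persist after convolution with $\gamma_k$, and they hold equally on $M_{k'}$.

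It remains to replace $\delta\lambda^k_{u_*}*\gamma_k$ by $\delta\lambda^{k'}_{u_*}*\gamma_{k'}$.

- If $w=\epsilon^{1/b_*}$, couple the two laws through their common point $x$. The cost is at most $C\epsilon^{1/p}w=C\epsilon w^{1-b_*\theta}$.
- If $w=\sigma$, then $\lambda^k_{x,u_*}*\gamma_k$ lies in $\mathcal T(C\sigma)$ and dominates $c$ times the uniform law on $B(x,\sigma)$. The same holds for $k'$. Passing through this uniform law by Lemma 12, with $a=c\sigma^{b_*}$, again costs at most $C\epsilon w^{1-b_*\theta}$.

Altogether,

$$\Gamma_p\le C\epsilon\sum_{u_*\le u\le r_1}u^{1-b_*\theta}.$$

This is at most $C\epsilon w^{-(b_*\theta-1)_+}$, with an additional factor $\log n$ if $b_*\theta=1$.

**Lower bound.** Order the strata so that $d_1\le\dots\le d_K$. By the definition of $b_*$, there is a nonconstant $z\in\{0,1\}^K$ with $b_{kk'}\ge b_*$ whenever $z_k\ne z_{k'}$. For $w>0$, define

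$$\varphi_k=1\wedge\big(3-\mathrm{dist}(\cdot,M_k)/w\big)_+,\qquad f=\sum_kz_k\varphi_k\prod_{k'<k}(1-\varphi_{k'}).$$

Then $0\le f\le1$, and $f$ is $C/w$-Lipschitz.

Write a draw from stratum $k$ as $X=Y+\xi$, with $Y\sim Q_k$ and $\xi\sim\gamma_k$. Call it *good* if $\|\xi\|\le w$ and $\mathrm{dist}(Y,M_{k'})>5w$ for all $k'<k$ with $z_{k'}\ne z_k$. For a good draw, $f=z_k$ throughout $\overline B(X,w)$.

Let $\delta_w$ be the largest probability of a bad draw over the strata. Cover $M_{kk'}$ by $Cw^{-m_{kk'}}$ balls of radius $w$ and use Assumption 4. For $w$ below a small constant $w_0$, this gives

$$\delta_w\le Cw^{b_*}+\max_k\gamma_k(\|\xi\|>w),$$

where the first term is absent if $b_*=\infty$.

Couple $X\sim P_*$ optimally with $X'\sim P'$, for any law $P'$. Then $f(X)=f(X')$ unless $X$ is bad or $\|X-X'\|>w$. The inequalities of Hölder and Markov give

$$\Big|\int f\,d(P'-P_*)\Big|\le\frac{C\delta_w^{\theta}}{w}W_p(P',P_*)+\frac{W_p^p(P',P_*)}{w^p}.\tag{B.2}$$

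Take $P'=P_*+\epsilon(P_k-P_{k'})$ with $z_k=1$ and $z_{k'}=0$. The left side is at least $\epsilon(1-2\delta_w)$.

For part 1, choose $w=\epsilon^{1/b_*}\vee C\sigma\sqrt{\log n}$. If $w\le w_0$, then $\delta_w\le Cw^{b_*}\le1/4$, and (B.2) gives

$$\Gamma_p\ge c\min\{\epsilon w^{1-b_*\theta},\ \epsilon^{1/p}w\}=c\,\epsilon w^{1-b_*\theta}.$$

This is the claim when $b_*\theta>1$. If $b_*\theta\le1$, the claimed rate is $\epsilon$, and if $w>w_0$ it is $\widetilde O(\epsilon)$. In those cases there is nothing to prove.

For part 2, take $w=w_0$. Then $\delta_w\le\epsilon$, and (B.2) gives $\Gamma_p\ge c\epsilon^{1/p}$. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Proposition 10

Here $b_*=3$. Put $h=n^{-1/12}$ and $\delta=h^{11/2}$. Build $\nu$ and $\lambda_u^k$ as in Section B.2, with $u_*=h$, and set

$$P'=P_*+\delta(\lambda_h^1-\lambda_h^2).$$

By (B.1), $|dP'/dP_*-1|\le C\delta h^{-3}\le1/2$.

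Use (B.2) with $z=(1,0)$ and $w=\delta^{1/3}$. We have $\int f\,d\lambda^1_h=1$ and $\int f\,d\lambda_h^2\le C(w/h)^3\le1/2$. It follows that $W_2(P',P_*)\ge c\delta^{5/6}=cn^{-55/144}$.

Let $\phi_s$ be the density of $\mathcal N(0,s^2I_D)$, and put $\Xi(s)=\chi^2(P'*\phi_s\|P_**\phi_s)$. This function is nonincreasing, and

$$\Xi(s)\le\chi^2(P'\|P_*)\le C\delta^2h^{-3}=Ch^8=Cn^{-2/3}.$$

Let $h\le s\le r_1$. For $x$ in the support of $\nu$ and $y\in\mathbb R^D$,

$$|(\lambda^1_{x,h}-\lambda^2_{x,h})*\phi_s(x+sy)|\le C\frac hs\,e^{C\|y\|}\phi_s(sy),\qquad\lambda^1_{x,s}*\phi_s(x+sy)\ge ce^{-C\|y\|}\phi_s(sy).$$

Also $P_*\ge cs^3\lambda_s^1$ by (B.1). Averaging over $x$ and using the joint convexity of $(a,b)\mapsto a^2/b$ gives

$$\Xi(s)\le C\delta^2s^{-3}(h/s)^2\le Cn^{-1}s^{-4}.$$

Hence $\Xi(s)\le C\min\{n^{-1}(s\wedge1)^{-4},n^{-2/3}\}$ for all $s>0$.

By de Bruijn's identity, the integral in the proposition equals $\mathrm{KL}(p_t\|p_t')$. Since $p'_t\ge p_t/2$, this is at most $2\,\Xi(\sqrt{e^{2t}-1})\le2\,\Xi(\sqrt t)$. ∎

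### C.2 Proof of Corollary 11

Condition on $\widehat P$, which is supported in $\mathbb B$, and let $\widehat p_t$ be its forward marginals. Their score is

$$\nabla\log\widehat p_t(x)=\frac{e^{-t}\,\mathbb E[\overrightarrow X_0\mid\overrightarrow X_t=x]-x}{1-e^{-2t}}.$$

Derivatives of the conditional mean are conditional covariances. So on $[-2n,2n]^D\times[\tau,T]$, the score and its first derivatives are bounded by a fixed power of $n$.

A 1-Lipschitz function on $[0,1]^{D+1}$ can be approximated uniformly to accuracy $\varepsilon$ by a ReLU network of size $O(\varepsilon^{-D-1}\log(1/\varepsilon))$ (Yarotsky, 2017, Theorem 1). After rescaling and clipping, our class therefore contains a network within $n^{-5}$ of the score on this box. Gaussian tails make the contribution from outside the box exponentially small.

The training objective differs by a constant from the squared score error (Vincent, 2011). Hence

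$$\mathcal E:=\int_\tau^T\!\!\int\|\widehat S-\nabla\log\widehat p_t\|^2\,\widehat p_t\,dx\,dt\le Cn^{-8}.$$

Girsanov's theorem, applied as in Chen et al. (2023), gives

$$\mathrm{KL}\big(\widehat p_\tau\,\|\,\mathrm{Law}(\overleftarrow Y_{T-\tau})\big)\le\mathrm{KL}\big(\widehat p_T\,\|\,\mathcal N(0,I_D)\big)+\mathcal E\le Cn^2e^{-2T}+\mathcal E\le Cn^{-8}.$$

By Pinsker's inequality, the two laws are within $Cn^{-4}$ in total variation. Their projections onto $\mathbb B$ are therefore within $2n\cdot Cn^{-2}$ in $W_2$.

Finally, $W_2(\widehat p_\tau,\widehat P)\le n\tau+\sqrt{2D\tau}\le C/n$. The projection is 1-Lipschitz and fixes $\widehat P$, so $W_2(\widehat p,\widehat P)\le C/n$. ∎
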